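# Minimax Change Point Estimation for Gaussian Graphical Models: The Lovász Number and the Limits of Node-wise Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one change point in a Gaussian graphical model can be located when the jump is measured through the node-wise regression coefficients, as in Liu, Zhang and Liu (2021). The variables have unit variances, and the first and last $n$ of $T\ge 3n$ observations are known to lie on opposite sides of the change.

Let $\rho$ be the squared jump standardized by the conditional variances, and impose no eigenvalue condition. For every graph with $p$ nodes, $s\ge1$ edges and maximum degree $d$, the smallest error that can be guaranteed with probability $1-\alpha$ is $(4+o(1))\vartheta\log(1/\alpha)/\rho$, where $\vartheta$ is the Lovász number of the complement graph. This holds when $\alpha\to0$, $\rho=o(\vartheta)$ and $n\gg(d+s/\rho)\log(p/\alpha)$. It is attained without knowing the edges.

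For the unstandardized squared jump $\delta$, we fix $\alpha\le 1/4$, take $n\gtrsim\min(s,p)\log p$, and bound the covariance eigenvalues below by $1/\kappa$, where $3\le\kappa\le\infty$. Once $n\delta\gtrsim s\log p$, the factor $s\log p$ in the earlier error bound can be reduced to $\min(\kappa,\sqrt s)$ and no further. The smallest jump that permits consistent estimation has order $s\log(p)/n$ if $s\le p^{1-\epsilon}$, and order $\sqrt{p\min(s,\kappa p)}/n$ if $s\ge p$. In these two ranges, this answers a question of Liu, Zhang and Liu.

**Keywords:** Change point estimation, Gaussian graphical models, Lovász number, Minimax lower bounds, Neighborhood selection

## 1. Introduction

A Gaussian graphical model joins two variables when the corresponding entry of the precision matrix is non-zero. Its graph can be learned by regressing each variable on the others (Meinshausen and Bühlmann, 2006). When the network changes over time, these regressions also give a convenient way to measure the change.

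Let $X^1,\dots,X^T\in\mathbb R^p$ be independent, with
$$X^t\sim N(0,\Sigma_1)\quad\text{for }t\le t_*,\qquad X^t\sim N(0,\Sigma_2)\quad\text{for }t>t_*. \tag{1}$$
Write $\Omega_j=\Sigma_j^{-1}=(\omega^{(j)}_{ab})$ and $r_a^{(j)}=\Omega_je_a/\omega^{(j)}_{aa}$. Then $X^\top r_a^{(j)}$ is the regression residual of node $a$ in segment $j$, and $\zeta_a=r_a^{(2)}-r_a^{(1)}$ is the jump in its coefficients. We consider two signal strengths:
$$\delta_*=\min_{j=1,2}\sum_{a=1}^p\zeta_a^\top\Sigma_j\zeta_a,\qquad \rho_*=\min_{j=1,2}\sum_{a=1}^p\omega^{(j)}_{aa}\,\zeta_a^\top\Sigma_j\zeta_a. \tag{2}$$
The first appears in Assumption 3 of Liu, Zhang and Liu (2021). The second divides each term by the noise variance of its regression, so it does not depend on the units of the variables.

Let $s$ count the edges in the union of the two graphs. Liu, Zhang and Liu (2021, Theorem 7 and Remark 8) estimate $t_*$ with error $O_p(s\log(p)/\delta_*)$. Besides sparsity and signal conditions, they assume unit variances, bounded eigenvalues, and a search domain that narrows as the condition number grows. Their Remark 8 asks whether $s\log(p)/T$ is the smallest signal that allows consistent estimation.

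Several other results are close to this problem. Kolar and Xing (2012) also work node by node. Under bounded eigenvalues and a stronger signal condition, Kaul et al. (2020) obtain the error $O_p(p/\sum_a|\zeta_a|_2^2)$ and a limit distribution. Li et al. (2023) obtain the error $\log(T)/\|\Omega_1-\Omega_2\|_F^2$, again under bounded eigenvalues, when the spacing times the squared jump dominates $p^4\log^2(p\vee T)$. Lower bounds are available for covariance changes in operator norm (Wang et al., 2021), for means (Liu, Gao and Samworth, 2021), and for a single regression (Cho et al., 2024).

These results do not determine how much information the sums in (2) carry. The $p$ regressions use the same data, so they may count the same evidence many times. We show that the worst-case multiplicity on a given graph is exactly the Lovász number of its complement. This gives the minimax error for $\rho_*$, with its constant, in the regime of Corollary 4.

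The same repetition affects the signal needed for consistency. Suppose that both segments have length of order $T\gtrsim\min(s,p)\log p$. Corollary 8 shows that the threshold for $\delta_*$ is indeed $s\log(p)/T$ when $s\le p^{1-\epsilon}$. When $s\ge p$, it is $p/T$ under bounded eigenvalues and $\sqrt{sp}/T$ without them.

Some of our tools are borrowed. The graph parameter is due to Lovász (1979), and Janson (2004) used the larger fractional chromatic number to control dependent sums. One step of our construction adapts the link between connectivity and general position found by Lovász et al. (1989). We use a multiplicative penalty of the type in Verzelen (2010), and Misra et al. (2020) showed that subset search can remove eigenvalue conditions from graph learning. The random walk and second moment arguments follow Hinkley (1970) and Baraud (2002).

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

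## 2. Methodology

We learn a quadratic score from the two ends of the sequence and use it to scan the middle. Throughout, $n$ is known and $n\le t_*\le T-n$.

### 2.1 Notations

Write $A[x]=x^\top Ax$, and let $|x|_0$ count the non-zero entries of $x$. A symmetric matrix *fits* a graph $G$ if it vanishes at all pairs of distinct non-adjacent nodes. Let $\vartheta(G)$ be the smallest number such that
$$A\preceq\vartheta(G)\operatorname{diag}(A)\quad\text{for every }A\succeq0\text{ that fits }G. \tag{3}$$
By Lovász (1979, Theorem 4), this is the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$. If $G$ has $s$ edges, bounding the off-diagonal part of a correlation matrix in Frobenius norm gives $\vartheta(G)\le1+\sqrt{2s}$.

Let $K_j$ be $\Omega_j$ rescaled to unit diagonal, and put
$$\Lambda=\max_j\lambda_{\max}(K_j),\qquad\Phi=\max_j\|K_j\|_F^2.$$
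If both precision matrices fit $G$, then $\Lambda\le\vartheta(G)$ and $\Phi\le\min(p+2s,\,p\Lambda)$.

### 2.2 Change point estimation

Given a score $Z:\mathbb R^p\to\mathbb R$, define $\Psi_k=\sum_{t=n+1}^kZ(X^t)$ for $n\le k\le T-n$. For an integer tolerance $m\ge0$, set
$$\hat t=m+\min\Big\{k\ge n:\ \max_{i\le k}\Psi_i\ge\max_{i>k+2m}\Psi_i\Big\}, \tag{4}$$
where an empty maximum is $-\infty$.

Without eigenvalue conditions, a regression that is accurate in one segment may behave badly in the other. We therefore first look for a direction $u$ whose variance has visibly changed. Given uncentered sample covariance matrices $S_1,S_2$, its score is
$$Z_u(x)=\operatorname{sign}(S_1[u]-S_2[u])\Big\{(u^\top x)^2-\sqrt{S_1[u]S_2[u]}\Big\}.$$

**Algorithm 1** (sparse graphs).

*Input:* $\alpha\in(0,1/2)$, $\eta\in(0,0.1]$, and integers $d\ge1$, $m\ge0$. Put $\lambda=800\log(10p/\alpha)/n$.

1. Compute $S_1$ and $S_2$ from the first and last $n$ observations.
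2. If some $u$ with $1\le |u|_0\le2d$ has $|\log(S_1[u]/S_2[u])|>2\eta$, take $Z=Z_u$.
3. Otherwise, let $\hat r_a^{(j)}$ minimize $S_j[r]\{1+\lambda(|r|_0-1)\}$ over vectors with $a$-th entry $1$ and $|r|_0\le d+1$. Put $w_a=1/S_1[\hat r_a^{(1)}]$ and
$$Z(x)=\sum_aw_a\big\{(x^\top\hat r_a^{(2)})^2-(x^\top\hat r_a^{(1)})^2\big\}.$$

*Output:* the estimator (4).

**Algorithm 2** (graphs with many edges).

*Input:* an integer $m\ge0$.

1. From three disjoint subsamples of size $\lfloor n/3\rfloor$ in each end block, compute $S_j,S_j',S_j''$ for $j=1,2$.
2. If some $u\ne0$ has $S_1[u]/S_2[u]\notin[1/16,16]$, take $Z=Z_u$.
3. Otherwise, put $\hat\Omega=S_1^{-1}$, $\hat D=\operatorname{diag}(\hat\Omega)$ and
$$Q=\hat\Omega(S_1'-S_2')\hat\Omega\hat D^{-1}\hat\Omega,\qquad Z(x)=x^\top Qx-\tfrac12\operatorname{tr}\{Q(S_1''+S_2'')\}.$$

*Output:* the estimator (4).

Algorithm 1 searches over $p^{O(d)}$ supports. Algorithm 2 runs in polynomial time.

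## 3. Theoretical results

### 3.1 Basic assumptions

The following assumptions hold in every statement.

- **Assumption 1** (Search domain): $p\ge2$, $T\ge3n$ and $n\le t_*\le T-n$.
- **Assumption 2** (Normalization): $\Sigma_1$ and $\Sigma_2$ are positive definite with unit diagonal.

Assumption 2 gives $\omega_{aa}^{(j)}\ge1$. Hence $\rho_*\ge\delta_*$ and $\Lambda\le\max_j\lambda_{\max}(\Omega_j)$.

We consider two classes of pairs $(\Sigma_1,\Sigma_2)$, with $\rho,\delta>0$.

- In $\mathcal R(G,\rho)$, both precision matrices fit $G$, and $\rho_*\ge\rho$.
- In $\mathcal D(s,\kappa,\delta)$, the union of the two graphs has at most $s$ edges, $\lambda_{\min}(\Sigma_j)\ge1/\kappa$ for both $j$, and $\delta_*\ge\delta$. The value $\kappa=\infty$ removes the eigenvalue condition.

The *minimax error* $m_\alpha(\mathcal C)$ is the smallest integer $m\ge0$ for which some estimator satisfies $\mathbb P(|\hat t-t_*|>m)\le\alpha$ for all pairs in $\mathcal C$ and all admissible $t_*$. We call estimation *consistent* when this error is $o(n)$.

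### 3.2 Main results

#### 3.2.1 The exact constant

**Theorem 1.** *Suppose that both precision matrices fit a graph $G$ with $s\ge1$ edges and maximum degree at most $d$. With the parameters of Algorithm 1, suppose that*
$$\lambda d\le\eta^2,\qquad\rho_*\ge\rho\ge60\lambda s/\eta^2.$$
*Let $V=\min\{\vartheta(G),2\Lambda\}$. There is an absolute constant $C$ such that Algorithm 1 satisfies $\mathbb P(|\hat t-t_*|>m)\le\alpha$ whenever*
$$m\ge\Big\{(4+C\eta)\frac V\rho+\frac C{\eta^2}\Big\}\log\frac4\alpha.$$

The next proposition supplies the matching example. On every graph, there is a change whose node-wise signal is nearly $4\vartheta(G)\gamma^2/(1-\gamma^2)$, but which is statistically just one correlation changing from $\gamma$ to $-\gamma$. The main difficulty is to achieve this without adding an edge or changing a variance.

**Proposition 2.** *Let $G$ have at least one edge, and let $0<\mu<\vartheta(G)$ and $0<\gamma<1$. There are orthonormal vectors $u,v$, a sequence of pairs satisfying Assumption 2 whose precision matrices fit $G$, and a sequence of invertible matrices $\Gamma$, such that, with $F=uv^\top+vu^\top$,*
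$$\Gamma^\top\Omega_1\Gamma\to I-\gamma F,\qquad\Gamma^\top\Omega_2\Gamma\to I+\gamma F,\qquad\lim\rho_*>\frac{4\mu\gamma^2}{1-\gamma^2}.$$

**Theorem 3.** *For every graph $G$ with at least one edge, every $\rho>0$ and every $\alpha\in(0,1/2)$,*
$$2m_\alpha(\mathcal R(G,\rho))+1\ge\min\Big\{n,\ \frac{4\vartheta(G)}\rho\Big(\sqrt{1+2\log\tfrac1{2\alpha}}-1\Big)^2\Big\}.$$

The two bounds agree to first order.

**Corollary 4.** *Consider any sequence of problems in which $G$ has $p$ nodes, $s\ge1$ edges and maximum degree $d$. Suppose that*
$$\alpha\to0,\qquad\rho=o(\vartheta(G)),\qquad(d+s/\rho)\log(p/\alpha)=o(n).$$
*Then*
$$m_\alpha(\mathcal R(G,\rho))=(4+o(1))\,\frac{\vartheta(G)\log(1/\alpha)}\rho.$$
*This error is attained by Algorithm 1 with suitable inputs.*

**Remark 5.** The lower bound allows the estimator to know $G$, while Algorithm 1 does not use its edges. If one does not wish to specify $m$, any maximizer of $\Psi$ satisfies Theorem 1 with error $2m$, by Lemma 10.

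The parameter $\vartheta(G)$ equals $2$ for bipartite graphs with an edge, whatever their degrees, and it is at most $4$ for planar graphs. It can have order $p^{1/3}$ for triangle-free graphs (Alon, 1994). For a uniformly random graph it has order $\sqrt p$ (Juhász, 1982), while the chromatic number has order $p/\log p$. Thus none of the degree, the clique number and the chromatic number gives the correct rate in general.

#### 3.2.2 The signal threshold

We now turn to weaker signals and to the original measure $\delta_*$.

**Theorem 6.** *Fix $\alpha\in(0,1/2)$, suppose that $\rho_*\ge\rho>0$, and let*
$$\mathcal H=\frac\Lambda\rho+\frac{p\Phi}{n\rho^2}.$$
*There is a constant $C$, depending only on $\alpha$, such that Algorithm 2 satisfies $\mathbb P(|\hat t-t_*|>m)\le\alpha$ whenever $n\ge C(p+\mathcal H)$ and $m\ge C(1+\mathcal H)$.*

For the remaining statements, let $1\le s\le\binom p2$ and $3\le\kappa\le\infty$. Write
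$$q=\min(\kappa,\sqrt s),\qquad\bar s=\min(s,\kappa p),\qquad m_\alpha=m_\alpha(\mathcal D(s,\kappa,\delta)).$$

**Theorem 7.** *There is an absolute constant $C$ such that, for $\alpha\le1/4$ and $\delta\le q/264$,*
$$2m_\alpha+1\ge\min\Big\{n,\ \max\Big[\frac q{132\,\delta},\ \frac{np}{2\bar s}\big(e^{Cn\delta/\bar s}-1\big)^{-2}\Big]\Big\}.$$
*This remains true if we also require $\lambda_{\max}(\Sigma_j)\le6$ and regression coefficients bounded by $2$ in absolute value.*

**Corollary 8.** *Fix $\alpha\in(0,1/4]$. The following statements hold with constants depending only on $\alpha$, provided that $n\ge C\min(s,p)\log p$.*

*(a) If $n\delta\le c\,\bar s\log(1+\sqrt{p/\bar s})$, then $1+m_\alpha\ge cn$.*

*(b) If $s\ge p$ and $n\delta\ge C\sqrt{p\bar s}$, then*
$$m_\alpha\lesssim1+\frac q\delta+\frac{p\bar s}{n\delta^2}.$$
*If also $n\delta\le\bar s$, then $1+m_\alpha\asymp p\bar s/(n\delta^2)$.*

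*(c) If $n\delta\ge Cs\log p$, then $1+m_\alpha\asymp1+q/\delta$.*

**Remark 9.** Let $p\to\infty$ under the sample size condition of Corollary 8, and fix $\epsilon>0$. Since $q\le\sqrt{p\bar s}$, the bound in (b) is $o(n)$ when $n\delta\gg\sqrt{p\bar s}$. We obtain the following orders.

| | Fixed $\kappa\ge3$ | $\kappa=\infty$ |
|---|---|---|
| Consistency threshold for $\delta$, when $s\le p^{1-\epsilon}$ | $s\log(p)/n$ | $s\log(p)/n$ |
| Consistency threshold for $\delta$, when $s\ge p$ | $p/n$ | $\sqrt{sp}/n$ |
| $1+m_\alpha$, when $n\delta\ge Cs\log p$ | $1+1/\delta$ | $1+\sqrt s/\delta$ |

The number of non-zero coefficients counted by Liu, Zhang and Liu (2021) is between two and four times the number of edges in the union graph. With $n\asymp T$, the first two rows therefore answer their question: yes for $s\le p^{1-\epsilon}$, and no for $s\ge p$. Imposing $\lambda_{\max}(\Sigma_j)\le 6$ changes none of these orders.

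## 4. Conclusions

In the regime of Corollary 4, the Lovász number determines the minimax error for a standardized node-wise signal, including the constant. For the unstandardized signal, Corollary 8 gives the cost of removing the lower eigenvalue bound.

Some questions remain. The exact constant concerns $\rho_*$, and the pairs that attain it are nearly singular when $\vartheta(G)>2$. For $\delta_*$ we determine orders only. When $s=p^{1-o(1)}$ and $s<p$, our threshold bounds can differ by a factor of order $\log p$. We also do not determine the error for every signal between the ranges in Corollary 8, or whether Theorem 1 can be attained in polynomial time for growing $d$.

## Appendix A. Notations

Let $\mathbb E_j$ and $\operatorname{sd}_j$ denote the mean and standard deviation under $N(0,\Sigma_j)$. A score $Z(x)=x^\top Qx-z_0$ is *$h$-separating* if
$$\mathbb E_1Z>0>\mathbb E_2Z,\qquad\operatorname{sd}_j(Z)\le h|\mathbb E_jZ|\quad(j=1,2).$$

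We use three standard facts.

**(F1)** If $X\sim N(0,\Sigma)$, then $\operatorname{Var}(X^\top BX)\le2\|\Sigma\|_{\rm op}^2\|B\|_F^2$.

**(F2)** For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Suppose that $k=2m_\alpha(\mathcal C)+1\le n$. Let $P_n$ and $P_{n+k}$ be the laws of the data with these two change points, for a pair in $\mathcal C$ or a mixture of such pairs. The two success events are disjoint, so $\int\min(dP_n,dP_{n+k})\le2\alpha$. If $\alpha\le1/4$, Pinsker's inequality then gives $\mathrm{KL}(P_{n+k}\|P_n)\ge1/2$.

## Appendix B. Useful lemmas

The first three lemmas are used for the upper bounds.

**Lemma 10.** *Let $Z$ be a fixed $h$-separating score. With probability at least $1-2\exp\{-m/(h+1)^2\}$, we have $|\hat t-t_*|\le m$, and every maximizer of $\Psi$ is within $2m$ of $t_*$.*

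**Lemma 11.** *Let $X\sim N(0,\Sigma_j)$ and $\varepsilon_a=X^\top r_a^{(j)}$. For weights $w_a$ and vectors $f_a$ with $(f_a)_a=0$, put $\mathcal L(f)=\sum_aw_a\varepsilon_af_a^\top X$. Then $\mathbb E\mathcal L(f)=0$ and*
$$\operatorname{Var}\mathcal L(f)\le2\Lambda\sum_aw_a^2\,\Sigma_j[f_a]/\omega_{aa}^{(j)}.$$
*If $\Omega_j$ fits $G$ and each $f_a$ is supported on the neighbors of $a$ in $G$, then $2\Lambda$ may be replaced by $\vartheta(G)$.*

**Lemma 12.** *Under the conditions of Theorem 1, the following hold with probability at least $1-\alpha/2$, for both $j$, all $a$, and all $u$ with $1\le|u|_0\le3d$:*
$$\Big|\log\frac{S_j[u]}{\Sigma_j[u]}\Big|\le\frac\eta2,\qquad\omega_{aa}^{(j)}\,\Sigma_j[\hat r_a^{(j)}-r_a^{(j)}]\le7\lambda\deg_G(a).$$

For Theorem 7 we use the following family. Take $g$ disjoint groups of $q_0$ nodes, called *cores*, with $gq_0\le p/2$. The cores are independent. Within each core, the variances are $1$ and the correlations are $-1/(q_0+1)$. Let $Y_i$ be the sum of core $i$, scaled to variance $1$. Give each remaining node $c$ a label $i(c)\in\{1,\dots,g\}$ and set
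$$X_c=b_cY_{i(c)}+\sqrt{1-b_c^2}\,\xi_c,$$
where the $\xi_c$ are independent standard normal variables. Denote the covariance matrix by $\Sigma(b)$, suppressing the labels.

**Lemma 13.** *Let $|b|_2\le1/2$. The pair $(\Sigma(b),\Sigma(0))$ has unit variances, eigenvalues in $[1/(3q_0),6]$, and regression coefficients bounded by $2$. Its union graph has at most $g\binom{q_0}2+q_0|b|_0$ edges, and $\delta_*\ge q_0|b|_2^2/11$.*

**Lemma 14.** *Let $1\le\ell\le p/2$ and $\ell\gamma^2\le1/4$. Choose the support of $b$ uniformly among the sets of $\ell$ nodes outside the cores. Choose the labels and the non-zero values $\pm\gamma$ independently and uniformly. Let $P_t$ be the resulting mixture law of the data, with pair $(\Sigma(b),\Sigma(0))$ and change point $t$. For $1\le k\le n$,*
$$\mathrm{KL}(P_{n+k}\|P_n)\le\frac{k\ell^2}{ngp}\big(e^{4n\gamma^2}-1\big)^2.$$

## Appendix C. Proof of main results

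### C.1 Proof of Theorem 1

Condition on the two end blocks and work on the event of Lemma 12. The middle observations are independent of the score. By Lemma 10, it suffices to show that the score is $h$-separating with
$$h=\max\big\{3/\eta,\ (2+C\eta)\sqrt{V/\rho}+3\big\}. \tag{5}$$
Indeed, $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$ then gives $(h+1)^2\le(4+C'\eta)V/\rho+C'/\eta^2$.

**Case 1: Step 2 finds a direction.** Put $z_0=\sqrt{S_1[u]S_2[u]}$. The segment with the larger sample variance has $\Sigma_j[u]\ge e^{\eta/2}z_0$, and the other has $\Sigma_j[u]\le e^{-\eta/2}z_0$. Since $\operatorname{sd}_j(Z_u)=\sqrt2\,\Sigma_j[u]$, the score is separating with $h=\sqrt2/(1-e^{-\eta/2})\le3/\eta$.

**Case 2: No direction is found.** Then
$$|\log(\Sigma_1[u]/\Sigma_2[u])|\le3\eta\quad\text{whenever }1\le|u|_0\le2d. \tag{6}$$
The number $1/\omega_{aa}^{(j)}$ is the minimum of $\Sigma_j[r]$ over the vectors allowed in Step 3. Hence $|\log(\omega_{aa}^{(1)}/\omega_{aa}^{(2)})|\le3\eta$. Lemma 12 also gives $1\le\omega_{aa}^{(1)}\Sigma_1[\hat r_a^{(1)}]\le1+7\eta^2$. Together with its first inequality, these facts yield
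$$|\log(w_a/\omega_{aa}^{(j)})|\le5\eta\qquad(j=1,2). \tag{7}$$

We treat the law $N(0,\Sigma_1)$. The other law is handled by exchanging the segments and replacing $Z$ by $-Z$, since (6) and (7) are symmetric.

For a family $f=(f_a)$, define $\|f\|^2=\sum_aw_a\Sigma_1[f_a]$. Put $N=\|\zeta\|$ and $b_a^{(j)}=\hat r_a^{(j)}-r_a^{(j)}$. By (7), $N^2\ge e^{-5\eta}\rho$. Each $b_a^{(j)}$ has at most $2d$ non-zero entries, so (6), (7) and Lemma 12 give
$$\|b^{(j)}\|^2\le14e^{8\eta}\lambda s\le\tfrac{14}{60}e^{13\eta}\eta^2N^2\le\eta^2N^2.$$

Expanding the squares in the score gives
$$Z=2\mathcal L(\zeta)+2\mathcal L(b^{(2)}-b^{(1)})+R,$$
where
$$R=\sum_aw_a\big[\{X^\top(\zeta_a+b_a^{(2)})\}^2-\{X^\top b_a^{(1)}\}^2\big].$$
Therefore
$$\mathbb E_1Z=\|\zeta+b^{(2)}\|^2-\|b^{(1)}\|^2\ge(1-2\eta)N^2.$$
The triangle inequality gives $\operatorname{sd}_1(R)\le\sqrt2\{(1+\eta)^2+\eta^2\}N^2\le2N^2$.

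Both bounds of Lemma 11 apply to $\zeta$, and the first applies to $b^{(2)}-b^{(1)}$. Using (7) and $\Lambda\le V$, we obtain
$$\operatorname{sd}_1(Z)\le2e^{5\eta/2}(1+2\sqrt2\,\eta)\sqrt V\,N+2N^2.$$
Dividing by the mean proves (5). ∎

### C.2 Proof of Proposition 2

It is enough to construct pairs with *equal* variances, because a common rescaling preserves the graphs and $\rho_*$. Nodes not used below are independent standard normal variables in both segments.

If $\mu<2$, use one edge, with precision matrices having diagonal entries $1$ and off-diagonal entries $\mp\gamma$. Their variances agree, and $\rho_*=8\gamma^2/(1-\gamma^2)$. We may therefore assume that $2\le\mu<\vartheta(G)$.

**Step 1: A 2-connected subgraph.** Let $H$ be an induced subgraph with the fewest nodes such that $\vartheta(H)>\mu$. It has at least three nodes. By (3) and continuity, there are a vector $x$ and a positive definite matrix $A_0$ fitting $H$ such that $\phi(A_0)>0$, where
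$$\phi(B)=B[x]-\mu\operatorname{diag}(B)[x].$$
The functional $\phi$ is linear. By minimality, $\phi(B)\le0$ whenever $B\succeq0$ fits $H$ and is supported on a proper subset of its nodes.

For a non-empty proper subset $R$, put
$$A^R=(A_0)_{\cdot R}\,(A_0)_{RR}^{-1}\,(A_0)_{R\cdot}.$$
Both $A^R$ and the Schur complement $A_0-A^R$ are positive semidefinite. The first is supported on $R$ and its neighbors, and the second is supported outside $R$. If the neighbors of $R$ outside $R$ are pairwise adjacent, both matrices fit $H$, and so
$$\phi(A^R)\ge\phi(A_0)>0. \tag{8}$$

Suppose that $H$ were disconnected or had a cut node. We could then choose $R$ with at most one outside neighbor, such that $R$ and its neighbors form a proper subset. This contradicts (8). Hence $H$ is 2-connected.

**Step 2: A kernel in general position.** Let $J$ be the two ends of an edge, let $R$ be the remaining nodes, and put $A=A^R$. Then (8) holds. The kernel of $A$ is spanned by the two columns of the matrix $W$ with row blocks
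$$W_J=I_2,\qquad W_R=-(A_0)_{RR}^{-1}(A_0)_{RJ}.$$
We claim that $A_0$ can be chosen so that every two rows of $W$ are linearly independent.

The determinant of rows $a,b$ is a rational function of the free entries of $A_0$. By Menger's theorem, there are two node-disjoint paths, possibly of length zero, from $J$ to $\{a,b\}$. Evaluate the function at the identity plus the Laplacian of these paths. Each column of $W$ is then supported on its own path. It is non-zero at the far end, since otherwise the equations along the path would force it to vanish at the start.

Thus none of these finitely many rational functions is identically zero. Positive definiteness and $\phi(A_0)>0$ are open conditions, so the claim follows.

No coordinate vector lies in $\ker A$, since otherwise two of the other rows of $W$ would be dependent. We may therefore rescale $A$ to unit diagonal, which preserves the general position of its kernel. By (8), the rescaled matrix has an eigenvalue $\nu>\mu$. Let $v$ be a corresponding unit eigenvector. Choose an orthonormal basis $y,u$ of $\ker A$ such that $y$ has no zero entry.

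**Step 3: Perturbations that fit the graph.** For each edge $ab$, put $z_{ab}=y_be_a-y_ae_b$. These vectors span $y^\perp$ because $H$ is connected. By Step 2, $z_{ab}^\top u\ne0$. Given $f\perp y$, write $f=\sum_{ab}f_{ab}z_{ab}$ and set
$$\Delta(f)=\sum_{ab}\frac{f_{ab}}{z_{ab}^\top u}\,z_{ab}z_{ab}^\top.$$
This matrix fits $H$ and satisfies $\Delta(f)y=0$ and $\Delta(f)u=f$.

Let $A^\dagger$ be the pseudoinverse of $A$. For $\epsilon\downarrow0$, define
$$A_\pm=A\pm\epsilon\gamma\sqrt\nu\,\Delta(v)+\epsilon^2\Delta(u)+\epsilon^6I,\qquad\Gamma=(A^\dagger)^{1/2}+\epsilon^{-1}uu^\top+\epsilon^{-3}yy^\top.$$
The matrix $\Gamma A\Gamma$ is the projection onto the range of $A$. Since $u^\top\Delta(v)u=u^\top v=0$,
$$\epsilon\sqrt\nu\,\Gamma\Delta(v)\Gamma\to F,\qquad\epsilon^2\Gamma\Delta(u)\Gamma\to uu^\top,\qquad\epsilon^6\Gamma^2\to yy^\top.$$
Hence $\Gamma A_\pm\Gamma\to I\pm\gamma F$. In particular, $A_\pm$ are positive definite for small $\epsilon$.

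**Step 4: Equal variances.** The vector $y$ is an eigenvector of both $A_\pm$, with eigenvalue $\epsilon^6$. On $y^\perp$ we have $\Gamma=O(\epsilon^{-1})$. It follows that
$$A_\pm^{-1}=\epsilon^{-6}yy^\top+O(\epsilon^{-2}).$$
Let $D$ be the positive diagonal matrix with $D_{aa}^2=(A_+^{-1})_{aa}/(A_-^{-1})_{aa}$. As $y$ has no zero entry, $D=I+O(\epsilon^4)$. Also $\Gamma^{-1}\to A^{1/2}$ and $\Gamma=O(\epsilon^{-3})$, so $\Gamma^{-1}D\Gamma\to I$.

Take $\Omega_1=A_-$ and $\Omega_2=DA_+D$. These matrices fit $H$, give exactly equal variances, and satisfy the two matrix limits in the statement.

**Step 5: The signal.** We have $\omega_{aa}^{(j)}\to1$ and $\Gamma\Omega_je_a=(\Gamma\Omega_j\Gamma)\Gamma^{-1}e_a$. Consequently,
$$\Gamma\zeta_a\to2\gamma FA^{1/2}e_a=2\gamma\sqrt\nu\,v_au.$$
For both $j$, this gives
$$\Sigma_j[\zeta_a]=(\Gamma\Omega_j\Gamma)^{-1}[\Gamma\zeta_a]\to\frac{4\gamma^2\nu v_a^2}{1-\gamma^2}.$$
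Summing over $a$ and using $\nu>\mu$ completes the proof. ∎

### C.3 Proof of Theorem 3 and Corollary 4

Let $k=2m_\alpha(\mathcal R(G,\rho))+1$. We may assume that $k\le n$. Fix $0<\mu<\vartheta(G)$, and define $\beta,\gamma>0$ by
$$\beta^2=\frac{\gamma^2}{1-\gamma^2}=\frac\rho{4\mu}.$$
The pairs in Proposition 2 eventually belong to $\mathcal R(G,\rho)$.

The two laws in (F3) differ in exactly $k$ observations. Apply $\Gamma^{-1}$ to these observations. The two laws of each one converge in total variation to $N(0,(I\mp\gamma F)^{-1})$. Their densities with respect to $N(0,I)$ are $\sqrt{1-\gamma^2}\exp(\pm\gamma\xi\xi')$, where $\xi,\xi'$ are the coordinates along $u,v$. By (F3) and Jensen's inequality,
$$2\alpha\ge(1-\gamma^2)^{k/2}\,\mathbb E\exp\Big(-\gamma\Big|\sum_{i=1}^k\xi_i\xi_i'\Big|\Big)\ge\exp\Big(-\frac{k\beta^2}2-\beta\sqrt k\Big).$$
Thus $(1+\beta\sqrt k)^2\ge1+2\log\{1/(2\alpha)\}$. Letting $\mu\uparrow\vartheta(G)$ proves Theorem 3.

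Under the conditions of Corollary 4, $\vartheta(G)\log(1/\alpha)/\rho=o(n)$ because $\vartheta(G)\le3s$. Theorem 3 therefore gives the required lower bound. For the upper bound, note that $\lambda d$, $\lambda s/\rho$ and $\rho/\vartheta(G)$ tend to zero. Choose $\eta\to0$ so slowly that all three are $o(\eta^2)$, and apply Theorem 1. ∎

### C.4 Proof of Theorem 6

Constants in this proof depend only on $\alpha$. By (F2) and $n\ge Cp$, with probability at least $1-\alpha/8$,
$$\tfrac12\Sigma_j\preceq S_j\preceq2\Sigma_j\qquad(j=1,2). \tag{9}$$
If Step 2 finds a direction, the argument of Case 1 in Section C.1 shows that $Z_u$ is $2\sqrt2$-separating. Otherwise, $\Sigma_1$, $\Sigma_2$ and $S_1$ are within constant factors of one another in the semidefinite order. We consider this case, and put
$$E=\hat\Omega^{1/2}(\Sigma_1-\Sigma_2)\hat\Omega^{1/2},\qquad M=\hat\Omega^{1/2}\hat D^{-1}\hat\Omega^{1/2},\qquad\psi=\operatorname{tr}(EME).$$
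The eigenvalues of $M$ are the min–max values of $\hat\Omega[x]/\hat D[x]$. By (9), they are at most four times the corresponding eigenvalues of $K_1$. Hence $\|M\|_{\rm op}\le4\Lambda$ and $\|M\|_F^2\le16\Phi$.

**Step 1: A lower bound on $\psi$.** Let $\hat r_a=\hat\Omega e_a/\hat\omega_{aa}$ and $U_a=\zeta_a^\top(\Sigma_1-\Sigma_2)\hat r_a$. By the Cauchy–Schwarz inequality,
$$\psi=\sum_a\hat\omega_{aa}\,\hat\Omega[(\Sigma_1-\Sigma_2)\hat r_a]\ge c\sum_{a:\,\zeta_a\ne0}\omega_{aa}^{(2)}\frac{U_a^2}{\Sigma_2[\zeta_a]}.$$

We bound the last sum without conditioning on (9) or on Step 2 of the algorithm. The vector $\hat r_a$ is the least squares estimate of $r_a^{(1)}$. Given the other columns of the subsample, it is Gaussian with mean $r_a^{(1)}$. Since $\zeta_a^\top\Sigma_jr_a^{(j)}=0$, the conditional mean of $U_a$ is $\Sigma_2[\zeta_a]$.

A Gaussian variable with mean $\mu>0$ lies in $[-\epsilon\mu,\epsilon\mu]$ with probability at most $4\epsilon\sup_{t>0}t\varphi(t)\le\epsilon$, for $\epsilon\le1/2$, where $\varphi$ is the standard normal density. Take $\epsilon=\alpha/16$. By Markov's inequality, outside an event of probability $\alpha/8$, the nodes with $|U_a|>\epsilon\Sigma_2[\zeta_a]$ carry at least half of $\sum_a\omega_{aa}^{(2)}\Sigma_2[\zeta_a]$. We then have $\psi\ge c\rho$.

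**Step 2: The remaining noise.** Condition on $S_1,S_2$, and write
$$\hat\Omega^{1/2}(S_1'-S_2')\hat\Omega^{1/2}=E+\Xi.$$
In the coordinates $\hat\Omega^{1/2}x$, the score has matrix $\tilde Q=(E+\Xi)M$, and both covariance matrices have bounded operator norm. Moreover,
$$\mathbb E_1Z-\mathbb E_2Z=\psi+\operatorname{tr}(\Xi ME).$$

By (F1), $\mathbb E\{\operatorname{tr}(\Xi B)\}^2\le C\|B\|_F^2/n$ for every fixed $B$. Applying this to each entry of $\Xi M$ gives $\mathbb E\|\Xi M\|_F^2\le Cp\Phi/n$. We also have $\|EM\|_F^2\le4\Lambda\psi$.

Put $\sigma^2=\Lambda\psi+p\Phi/n$. By Markov's inequality, outside an event of probability $\alpha/8$,
$$\|\tilde Q\|_F\le C\sigma,\qquad|\operatorname{tr}(\Xi ME)|\le C\sigma/\sqrt n.$$
Now condition also on $S_1',S_2'$. Outside a further event of probability $\alpha/8$, the centering term in $Z$ is within $C\sigma/\sqrt n$ of $\operatorname{tr}\{Q(\Sigma_1+\Sigma_2)\}/2$. Therefore
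$$\min(\mathbb E_1Z,-\mathbb E_2Z)\ge\psi/2-C\sigma/\sqrt n,\qquad\operatorname{sd}_j(Z)\le C\sigma.$$

Step 1 gives $\sigma^2/\psi^2\le C\mathcal H$. If $n$ is a large enough multiple of $\mathcal H$, the score is thus $C\sqrt{\mathcal H}$-separating. The excluded events have total probability at most $\alpha/2$, and Lemma 10 completes the proof. ∎

### C.5 Proof of Theorem 7

Note that $1\le q\le p$ and $q^2\le\bar s=\min(s,pq)$. Let $k=2m_\alpha+1$, and assume that $k\le n$. Set $q_0=\max(1,\lfloor q/3\rfloor)$. Then
$$q/6\le q_0\le q,\qquad q_0\le p/2,\qquad3q_0\le\kappa.$$
In both constructions below, $|b|_2^2=11\delta/q_0\le1/4$. By Lemma 13, only the number of edges needs to be checked.

First take one core and one non-zero entry of $b$. There are at most $q_0^2\le s$ edges. The divergence between $N(0,\Sigma(b))$ and $N(0,\Sigma(0))$ is $-\frac12\log(1-|b|_2^2)\le66\delta/q$. By (F3), $k\ge q/(132\delta)$.

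Next use Lemma 14 with
$$g=\max\{1,\lfloor\bar s/(2q^2)\rfloor\},\qquad\ell=gq_0,\qquad\gamma^2=11\delta/(gq_0^2).$$
We have $\ell\le p/2$ and $\bar s/144\le gq_0^2\le\bar s$. The number of edges is at most $gq_0(3q_0-1)/2$. If $g\ge2$, this is at most $3\bar s/4$. If $g=1$, it equals $1$ when $q_0=1$, and it is at most $q^2/6$ otherwise. In every case it is at most $s$.

Since $\ell^2/g\le\bar s$, Lemma 14 and (F3) give
$$\frac12\le\frac{k\bar s}{np}\big(e^{Cn\delta/\bar s}-1\big)^2,$$
which is the second bound. ∎

### C.6 Proof of Corollary 8

On $\mathcal D(s,\kappa,\delta)$ we have $\rho_*\ge\delta$ and $\Lambda\le V\le3q$, with $G$ the union graph. If $s\ge p$, we also have $\Phi\le3\bar s$.

**(a)** We have
$$\bar s\log(1+\sqrt{p/\bar s})\le\min(2s\log p,\ p\sqrt q)\le2q\min(s,p)\log p.$$
Hence $\delta\le q/264$ for suitable constants. For small $c$, the exponential term in Theorem 7 satisfies $e^{Cn\delta/\bar s}-1\le\sqrt{p/\bar s}$. Thus $2m_\alpha+1\ge n/2$.

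**(b)** Put $x=n\delta/\sqrt{p\bar s}$ and take $\rho=\delta$. Then $\mathcal H/n\le3/x+3/x^2$, so Theorem 6 applies for large $x$ and gives the upper bound.

If $n\delta\le\bar s$, then $\delta\le pq/n\le q/264$ and $1\le q/\delta\le p\bar s/(n\delta^2)$. Also $e^{Cn\delta/\bar s}-1\lesssim n\delta/\bar s$. Theorem 7 gives the matching lower bound.

**(c)** Apply Theorem 1 with $\eta=0.1$, $d=\min(s,p)$ and $\rho=\delta$. For $\delta\le q/264$, Theorem 7 gives the lower bound because $q/\delta\le n$. For larger $\delta$, the lower bound is trivial. ∎

## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 10

Under the first law, write $Z=\mu+\sum_i\beta_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Its variance is $\sigma^2=2\sum_i\beta_i^2$. The inequality $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$ gives
$$\log\mathbb E_1e^{-\theta Z}\le-\theta\mu+\frac{\theta^2\sigma^2}{2(1-\sqrt2\theta\sigma)}\qquad(0<\sqrt2\theta\sigma<1).$$
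At $\theta=\mu/(\sigma^2+\sqrt2\sigma\mu)$, the right side equals $-\theta\mu/2\le-1/\{2(h+1)^2\}$. The same bound holds for $-Z$ under the second law.

On each side of $t_*$, the process $\exp\{\theta(\Psi_i-\Psi_{t_*})\}$, with the corresponding $\theta$, is a supermartingale as $i$ moves away from $t_*$. Apply the maximal inequality from distance $2m+1$. With the stated probability,
$$\Psi_i<\Psi_{t_*}\quad\text{whenever }|i-t_*|>2m.$$
This proves the claim about maximizers. On the same event, $k=t_*$ satisfies the condition in (4), and no $k<t_*-2m$ does. Hence $|\hat t-t_*|\le m$. ∎

### D.2 Proof of Lemma 11

We omit the index $j$. The mean is zero because $\varepsilon_a$ is independent of the coordinates other than $a$.

Write $X=\Sigma^{1/2}\xi$. Define $A$ and $B$ by $(A\xi)_a=\sqrt{\omega_{aa}}\,\varepsilon_a$ and $(B\xi)_a=w_af_a^\top X/\sqrt{\omega_{aa}}$. Then $AA^\top=K$ and $\mathcal L(f)=\xi^\top A^\top B\xi$. By (F1), the variance is at most $2\Lambda\|B\|_F^2$, which is the first bound.

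The Gaussian fourth moment formula gives
$$\operatorname{Cov}(\varepsilon_af_a^\top X,\ \varepsilon_bf_b^\top X)=\frac{\omega_{ab}f_a^\top\Sigma f_b+(f_a)_b(f_b)_a}{\omega_{aa}\omega_{bb}}.$$
Under the support condition, this covariance matrix fits $G$. Its diagonal entries are $\Sigma[f_a]/\omega_{aa}$. Applying (3) to the vector of weights gives the second bound. ∎

### D.3 Proof of Lemma 12

Let $L=\log(10p/\alpha)>3$. For each segment and each set of $k\le3d$ coordinates, apply (F2) to the whitened sample with $x=\sqrt{2kL}$. The total failure probability is at most $4\sum_{k\ge1}(\alpha/10)^k\le\alpha/2$.

Otherwise, the singular values divided by $\sqrt n$ are within $2\sqrt{kL/n}\le1/2$ of $1$. Thus, for $x,y$ supported on such a set,
$$|x^\top(S_j-\Sigma_j)y|\le\epsilon_k\sqrt{\Sigma_j[x]\Sigma_j[y]},\qquad\epsilon_k=5\sqrt{kL/n}=\sqrt{k\lambda/32}\le\eta/3. \tag{10}$$
This proves the first claim.

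Fix $a,j$ and omit these indices. Multiply $S$ and $\Sigma$ by $\omega_{aa}$, so that $\Sigma[r]=1$. Put
$$b=\hat r-r,\qquad\beta^2=\Sigma[b],\qquad k_0=|r|_0-1,\qquad\hat k=|\hat r|_0-1.$$
We may assume that $b\ne0$. The joint support of $r$ and $\hat r$ then has size $k\le\min\{3d,\ 2(k_0+\hat k)\}$. Since $r^\top\Sigma b=0$, (10) gives
$$S[\hat r]-S[r]\ge\tfrac12\beta^2-2\epsilon_k\beta\ge\tfrac14\beta^2-4\epsilon_k^2\ge\tfrac14\beta^2-\tfrac14\lambda(k_0+\hat k).$$
On the other hand, $1/2\le S[r]\le3/2$ and $\lambda\hat k\le1$. The definition of $\hat r$ therefore gives
$$S[\hat r]-S[r]\le S[r]\,\frac{\lambda(k_0-\hat k)}{1+\lambda\hat k}\le\tfrac32\lambda k_0-\tfrac14\lambda\hat k.$$
Combining the two bounds yields $\beta^2\le7\lambda k_0$. ∎

### D.4 Proof of Lemma 13

The variances equal $1$ by construction. The covariance matrix of a core has eigenvalue $2/(q_0+1)$ on the constant vector and $(q_0+2)/(q_0+1)$ on its orthogonal complement. Hence the eigenvalues of $\Sigma(0)$ lie in $[1/q_0,3/2]$, and the core precision matrix $\Omega_0$ has diagonal entries at most $3/2$. Also, $Y_i$ is the core sum multiplied by $\beta$, where $\beta^2=(q_0+1)/(2q_0)\in[1/2,1]$.

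Let $x_{(i)}$ be the restriction of $x$ to core $i$, and let $y_i$ be its scaled sum. The precision matrix is given by
$$\Omega(b)[x]=\sum_i\Omega_0[x_{(i)}]+\sum_c\frac{(x_c-b_cy_{i(c)})^2}{1-b_c^2}. \tag{11}$$
This gives the edge count. It also shows that all diagonal entries lie in $[1,2]$, so the regression coefficients are bounded by $2$.

Since $\operatorname{Var}(Y_i)=1$, the Cauchy–Schwarz inequality gives $y_i^2\le\Omega_0[x_{(i)}]$. Hence $\sum_cb_c^2y_{i(c)}^2\le\Omega(0)[x]/4$. The triangle inequality in (11) now yields $\Omega(0)/4\preceq\Omega(b)\preceq3\Omega(0)$, which proves the eigenvalue bounds.

If $a$ belongs to core $i(c)$, then (11) gives $(\zeta_a)_c^2\ge b_c^2/8$. Under either law, the outside nodes are conditionally independent given the cores, with variances at least $3/4$. Therefore
$$\sum_a\Sigma_j[\zeta_a]\ge\frac34\sum_a\sum_{c\text{ outside}}(\zeta_a)_c^2\ge\frac3{32}q_0|b|_2^2\ge\frac{q_0|b|_2^2}{11}.\qquad∎$$

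### D.5 Proof of Lemma 14

Let $P_0$ be the law under which all observations have covariance $\Sigma(0)$, and put $\mathcal K(t)=\mathrm{KL}(P_t\|P_0)$. The ratio $dP_n/dP_0$ depends only on the first $n$ observations, whose law is the same under $P_n$ and $P_{n+k}$. Hence
$$\mathrm{KL}(P_{n+k}\|P_n)=\mathcal K(n+k)-\mathcal K(n).$$

The increment $\mathcal K(t+1)-\mathcal K(t)$ is the expected divergence from $N(0,\Sigma(0))$ of the conditional law of one pre-change observation given $t$ others. By exchangeability and convexity of the divergence, it is non-decreasing in $t$. Thus
$$\mathrm{KL}(P_{n+k}\|P_n)\le\frac kn\,\mathcal K(2n). \tag{12}$$

Condition on the first $2n$ observations of the cores, whose law does not depend on $b$. Consider one outside column that belongs to the support, and average its likelihood ratio over the label and sign. Let $z\ge1$ be the conditional second moment of this average under $P_0$.

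The conditional second moment of the full likelihood ratio is $\mathbb E_Oz^O$, where $O$ is the overlap of two independent supports. Let $p'\ge p/2$ be the number of outside nodes. By Hoeffding (1963, Theorem 4), the expectation of a convex function of $O$ is at most its expectation under the binomial law with parameters $\ell$ and $\ell/p'$. It follows that $\log\mathbb E_Oz^O\le\ell^2(z-1)/p'$. Jensen's inequality gives
$$\mathcal K(2n)\le\frac{2\ell^2}p(\mathbb Ez-1). \tag{13}$$

For one observation, the likelihood ratio with label $i$ and value $b_c$ is that of a bivariate normal pair $(Y_i,X_c)$ with correlation $b_c$. For different labels, the product of two such ratios has $P_0$-expectation $1$, as is seen by conditioning on $X_c$. For equal labels, a Gaussian integral gives $(1-b_cb_c')^{-1}$. Therefore
$$\mathbb Ez-1=\frac1g\Big\{\frac{(1-\gamma^2)^{-2n}+(1+\gamma^2)^{-2n}}2-1\Big\}.$$

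Put $x=2n\gamma^2$ and $y=2n\gamma^4\le\min(x,x^2)$. Since $\gamma^2\le1/4$, the expression in braces is at most
$$e^y\cosh x-1\le ye^{x+y}+\tfrac12x^2e^x\le2x^2e^{2x}\le\tfrac12(e^{2x}-1)^2.$$
Substituting this into (13) and (12) completes the proof. ∎

## References

N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

H. Cho, T. Kley, and H. Li. Detection and inference of changes in high-dimensional linear regression with non-sparse structures. *Preprint arXiv:2402.06915*, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57:1–17, 1970.

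W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248, 2004.

F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica*, 2:153–155, 1982.

A. Kaul, H. Zhang, K. Tsampourakis, and G. Michailidis. Inference on the change point for high dimensional dynamic graphical models. *Preprint arXiv:2005.09711*, 2020.

M. Kolar and E. P. Xing. Estimating networks with jumps. *Electronic Journal of Statistics*, 6:2069–2106, 2012.

W. Li, D. Wang, and A. Rinaldo. Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions. In *International Conference on Machine Learning*, 2023.

B. Liu, X. Zhang, and Y. Liu. Simultaneous change point inference and structure recovery for high dimensional Gaussian graphical models. *Journal of Machine Learning Research*, 22:1–62, 2021.

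H. Liu, C. Gao, and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *The Annals of Statistics*, 49:1081–1112, 2021.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7, 1979.

L. Lovász, M. Saks, and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*, 114/115:439–454, 1989.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

S. Misra, M. Vuffray, and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *Conference on Learning Theory*, 2020.

N. Verzelen. High-dimensional Gaussian model selection on a Gaussian design. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 46:480–524, 2010.

D. Wang, Y. Yu, and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 27:554–575, 2021.
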